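\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{assA}{Assumption A}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\GIG}{\mathrm{GIG}}
\newcommand{\Ic}{\mathcal{I}_{\mathrm{c}}}
\newcommand{\Imis}{\mathcal{I}_{\mathrm{m}}}

\title{Roots of the Generalized Hyperbolic Mixture Likelihood in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the roots of the likelihood equations for generalized hyperbolic distributions and their mixtures, with location, scale, skewness, concentration, and index all unknown. The dimension $p$ and the ratio $n/p$ tend to infinity, and roots are counted among parameters whose concentration is bounded away from zero. For data from one component, with a fixed mixing law and bounded skewness, there is exactly one root with probability tending to one. It is consistent, and the EM algorithm converges to it from every start when index, concentration, and skewness are confined to a large fixed box. For mixtures, we assume that the true locations and skewness vectors are bounded and that the true scale matrices are well conditioned and separated in shape. With two components, exactly one root classifies better than chance by a fixed margin. With any fixed number of components, exactly one has vanishing classification error. The key step is a deterministic inequality, valid for all data, showing that each of these roots nearly solves Tyler's scatter equation. Finally, for the hyperbolic subfamily, the population likelihood is shown to have no spurious stationary point in any dimension.
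\end{abstract}

\section{Introduction}

In model-based clustering, observations $x_1,\ldots,x_n\in\mathbb{R}^p$ are described by a density
$$f(x\mid\Psi)=\sum_{g=1}^G\pi_g f(x\mid\theta_g),$$
and each is assigned to a component through its posterior probabilities. \citet{bm} take the components to be generalized hyperbolic, so that every cluster has its own skewness and tail behaviour. The resulting likelihood is unbounded and is not concave. They therefore run the expectation-maximization (EM) algorithm from many starts and keep the best local maximum. Classical theory provides one consistent root \citep{rw}, but it does not say what the other roots are, or whether the root in hand is the consistent one. The question arises even for $G=1$, where EM is the standard method of fitting \citep{prot,mfe}.

Uniqueness is well understood for symmetric models with known tails, including the Cauchy distribution \citep{copas}, the multivariate $t$-distribution \citep{kt}, and the scatter estimator of \citet{tyler}. The last has been analyzed in high dimensions by \citet{zcs}, \citet{fm}, and \citet{lr}. These likelihoods are geodesically concave, but the usual argument for concavity does not extend to a skewness parameter or an unknown index. Recent theory for skewed heavy-tailed laws, such as \citet{cht}, treats the maximizer and its neighbourhood. For Gaussian mixtures, there are local guarantees \citep{bwy,cmz}, global guarantees for two components with known covariance \citep{xhm,dtz}, and examples of bad local maxima for three or more \citep{jin}.

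In this paper, we show that a large dimension rules out spurious roots despite the extra parameters. The results require a lower bound on the fitted concentration, and the data must satisfy Assumption~A below. Under these conditions, the one-component likelihood has a single root, and the two-component likelihood has a single root that carries information about the clusters. A sample size of order $p$ suffices, although there are of order $p^2$ parameters. We know of no published result of either kind for a skewed generalized hyperbolic model.

Section~\ref{sec:method} develops the necessary distribution theory and states the results on roots. Section~\ref{sec:para} treats the convergence and speed of the EM algorithm, and Section~\ref{sec:disc} discusses what remains open. The longer proofs are in the appendices.

\section{Methodology}\label{sec:method}

\subsection{Generalized Inverse Gaussian Distribution}

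For $\psi,\chi>0$ and $\lambda\in\mathbb{R}$, the law $\GIG(\psi,\chi,\lambda)$ has density
$$\frac{(\psi/\chi)^{\lambda/2}}{2K_\lambda(\omega)}\,w^{\lambda-1}\exp\{-(\psi w+\chi/w)/2\},\qquad w>0,$$
where $\omega=\sqrt{\psi\chi}$ is the concentration and $\lambda$ is the index. The derivative of its log-density is $\sigma(w)=(\lambda-1)/w+\chi/(2w^2)-\psi/2$.

\begin{lem}\label{lem:gig}
Let $W\sim\GIG(\psi,\chi,\lambda)$, $a=\E W$, and $b=\E W^{-1}$. Then
\begin{equation}\label{eq:gig1}
\psi a-\chi b=2\lambda,\qquad \E[W\sigma(W)^2]=\psi+(1-\lambda)b,\qquad a-\frac1b\ge\frac{1}{\psi+(1-\lambda)b}.
\end{equation}
If $\lambda=-k/2$ with $k>6$, then also
\begin{gather}
a\le\min\Big\{\frac{\chi}{k-2},\sqrt{\frac{\chi}{\psi}}\Big\},\qquad b\le\frac k\chi+\frac{\psi}{k-2},\label{eq:gig2}\\
\Var W^{-1}\le\frac{2b}{\chi},\qquad \Var\log W\le\frac{2}{k-2},\qquad \Var W\le\frac{2\chi^2}{(k-6)^3}.\label{eq:gig3}
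\end{gather}
\end{lem}

\begin{proof}
Integration by parts gives $\E[F\sigma]=-\E F'$. The choices $F=w$, $F=1$, and $F=w\sigma$ give the two identities. The Cauchy--Schwarz inequality applied to $\E[(W-1/b)\sigma]=-1$ gives the inequality in \eqref{eq:gig1}, because $\E[(W-1/b)^2/W]=a-1/b$.

When $\lambda=-k/2$, the density is an inverse gamma density multiplied by a decreasing function. Hence $a\le\chi/(k-2)$ and $\E W^3\le\chi^3/(k-6)^3$. Also $a=\sqrt{\chi/\psi}\,K_{\lambda+1}(\omega)/K_\lambda(\omega)\le\sqrt{\chi/\psi}$, and the bound on $b$ follows from \eqref{eq:gig1}. The inequality of \citet{bl} states that $\Var F\le\E[F'^2/V'']$ under a density $e^{-V}$ with $V''>0$. For $\log W$ we have $V''\ge\chi/(2W)$, which gives \eqref{eq:gig3}.
\end{proof}

The inequality in \eqref{eq:gig1} is a Tur\'an-type bound for $K_\lambda$ \citep[cf.][]{segura}. What matters below is that its denominator is affine in $b$.

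\begin{lem}\label{lem:conc}
Suppose that $\omega\ge\omega_0>0$ and $\E W^{-1}=1$. Put $\Lambda=(\omega^2+\lambda^2)^{1/2}$ and $\delta=\E W-1$. There is $C=C(\omega_0)$ such that
$$\chi+\psi\le C\Lambda,\qquad \delta\le C/\Lambda,\qquad \E[(W-1)^4/W^3]\le C/\Lambda^2.$$
\end{lem}

\begin{proof}
Write $W=w_0e^U$, where $\log w_0$ is the mode of $\log W$. Then $\psi w_0+\chi/w_0=2\Lambda$. The second derivative of the negative log-density of $U$ lies between $\max\{\omega,\Lambda e^{-|u|}\}$ and $\Lambda e^{|u|}$. So the density of $U$ is at most
$$C\sqrt\Lambda\exp\{-\omega_0u^2/4-c\Lambda\min(u^2,|u|)\},$$
and $\E[|U|^je^{m|U|}]=O(\Lambda^{-j/2})$ for all $j,m\ge0$. Because $w_0=\E e^{-U}$, both $w_0$ and $1/w_0$ are bounded, and $w_0-1=O(\Lambda^{-1/2})$. Thus $W-1=O(\Lambda^{-1/2})$ and $W^{-1}=O(1)$ in every $L^j$. Finally, $\delta=\E[(W-1)^2/W]$.
\end{proof}

\subsection{Generalized Hyperbolic Distribution}

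A generalized hyperbolic vector is $X=\mu+W\beta+\sqrt W\,\Sigma^{1/2}u$, where $u\sim\mathcal N(0,I_p)$ is independent of $W\sim\GIG(\psi,\chi,\lambda)$. For $s>0$, the \emph{rescaling}
$$(\psi,\chi,\Sigma,\beta)\mapsto(\psi/s,\,s\chi,\,\Sigma/s,\,\beta/s)$$
preserves the law of $X$. Following \citet{bm}, we usually fix $\chi=\psi=\omega$ and write $\theta=(\lambda,\omega,\mu,\Sigma,\beta)$. Put
$$A=\Sigma^{-1},\qquad \gamma=A\beta,\qquad \rho=\beta'A\beta,\qquad \alpha=\psi+\rho,\qquad k=p-2\lambda.$$
With $\tilde x=(1,x')'$, define the positive-definite matrix $M$ by
$$q(x)=\chi+(x-\mu)'A(x-\mu)=\tilde x'M\tilde x.$$
Then $W\mid x\sim\GIG(\alpha,q(x),-k/2)$. Write $a(x)$, $b(x)$, and $c(x)$ for the conditional means of $W$, $1/W$, and $\log W$. By \eqref{eq:gig1},
\begin{equation}\label{eq:bq}
bq=k+\alpha a.
\end{equation}

The joint laws of $(X,W)$ form an exponential family, with natural parameter and statistic
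$$\xi=(M,\gamma,\alpha,\lambda),\qquad T=\big(-\tilde x\tilde x'/(2w),\;x,\;-w/2,\;\log w\big).$$
Herein, $\E_n$ is the sample average. For weights $r_i\in[0,1]$, we write $\E_rF=\E_n[rF]/\E_nr$, and $\PP_r$ is the corresponding probability. A \emph{root for the weights $r$} is a stationary point of $\E_r\log f(x\mid\theta)$. By invariance under rescaling, it is also stationary in $\xi$, so $\E_r\E[T\mid x]=\E T$. Explicitly, the averages $\bar a,\bar b,\bar c$ of $a,b,c$ under $\E_r$ equal $\E W,\E W^{-1},\E\log W$, and
\begin{equation}\label{eq:root}
\begin{gathered}
\E_r[b(x-\mu)]=\beta,\qquad \E_r[x-\mu]=(\bar a+\kappa)\beta,\\
\E_r[b(x-\mu)(x-\mu)']=\Sigma+(\bar a+\kappa)\beta\beta',
\end{gathered}
\end{equation}
with $\kappa=0$. Positive $\kappa$ will appear in Section~\ref{sec:para}.

A root of the mixture likelihood is a stationary point with all $\pi_g>0$. At such a point, each $\theta_g$ is a root for the weights $\hat z_{ig}=\pi_gf(x_i\mid\theta_g)/f(x_i\mid\Psi)$, and $\pi_g=\E_n\hat z_g$.

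\begin{thm}\label{thm:tyler}
For any data and weights, let $\theta$ be a root with $\omega\ge\omega_0>0$, and put $S=\E_r[b\,\tilde x\tilde x']$. Then
$$\E_r\big|\,b\,\tilde x'S^{-1}\tilde x-p\,\big|\le C\sqrt p,$$
where $C$ depends only on $\omega_0$.
\end{thm}
\begin{proof} See Appendix~\ref{app:tyler}. \end{proof}

Tyler's equation for the vectors $\tilde x_i$ asks that $b\,\tilde x'S^{-1}\tilde x$ be constant. Theorem~\ref{thm:tyler} says that this holds to relative error $O(p^{-1/2})$, however large the fitted skewness, index, or concentration may be.

\subsection{Uniqueness of Roots}

We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Let $z_{ig}$ indicate that observation $i$ belongs to class $g$.

\begin{assA}
The number $G$, the proportions $\pi_g^*>0$, and a constant $B$ are fixed, while $p\to\infty$ and $n/p\to\infty$. The observations are independent, and with probability $\pi_g^*$,
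$$x_i=\mu_g^*+W_i\beta_g^*+\sqrt{W_i}\,\Sigma_g^{*1/2}u_i,$$
where $u_i\sim\mathcal N(0,I_p)$ is independent of $W_i$ and of the class. Moreover:
\begin{enumerate}
\item[(a)] In class $g$, $W_i$ has a fixed continuous law on $(0,\infty)$ with finite moments of all real orders. Its values of $\E W$, $\E W^{-1}$, and $\E\log W$ are those of some $\GIG(\omega_g^*,\omega_g^*,\lambda_g^*)$.
\item[(b)] $|\mu_g^*|\le B$, $|\beta_g^*|\le B$, and the eigenvalues of $\Sigma_g^*$ lie in $[1/B,B]$.
\item[(c)] For $g\ne h$, the $p$ eigenvalues of $\Sigma_h^{*-1}\Sigma_g^*$ have variance at least $1/B$.
\end{enumerate}
\end{assA}

Generalized hyperbolic components with fixed index and concentration satisfy (a). We fit $G$ components, and we fix any $\omega_0$ with $0<\omega_0<\min_g\omega_g^*$.

\begin{defn}
A root is \emph{admissible} if $\omega_g\ge\omega_0$ for all $g$. Its \emph{classification error} is $\E_n[1-\sum_gz_g\hat z_g]$. A sequence of estimates is \emph{consistent} if, for each $g$, the errors in $\pi_g,\lambda_g,\omega_g,\mu_g,\beta_g$ tend to zero in Euclidean norm and the error in $\Sigma_g$ tends to zero in operator norm.
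\end{defn}

\begin{thm}\label{thm:one}
Under Assumption~A with $G=1$, with probability tending to one there is exactly one admissible root $\hat\theta$. It is a strict local maximum and it is consistent. If the data are generalized hyperbolic, then
$$\mathrm{KL}\{f(\cdot\mid\theta^*),f(\cdot\mid\hat\theta)\}=O_P(p^2/n).$$
\end{thm}
\begin{proof} See Appendix~\ref{app:one}. \end{proof}

\begin{thm}\label{thm:mix}
Under Assumption~A, with probability tending to one there is an admissible root $\hat\Psi$ that is a strict local maximum. It is consistent, and its classification error tends to zero. Each of the following also holds with probability tending to one.
\begin{enumerate}
\item[(i)] Given any sequence $\varepsilon_n\to0$, no other admissible root has classification error at most $\varepsilon_n$.
\item[(ii)] If $G=2$ and $\varepsilon>0$ is fixed, then at every admissible root other than $\hat\Psi$ and its relabelling, the sample covariance of $\hat z_{i1}$ and $z_{i1}$ is less than $\varepsilon$ in absolute value.
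\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{app:mix}. \end{proof}

For the hyperbolic distribution of \citet{bn}, a separate argument gives a population result in all dimensions.

\begin{thm}\label{thm:hyp}
Let $p\ge1$, and fix the index of both $\theta^*$ and $\theta$ at $(p+1)/2$. If $\theta$ is a stationary point of $\E_{\theta^*}\log f(X\mid\theta)$ in $(\omega,\mu,\Sigma,\beta)$, then $f(\cdot\mid\theta)=f(\cdot\mid\theta^*)$.
\end{thm}
\begin{proof} See Appendix~\ref{app:hyp}. \end{proof}

\subsection{Comments}

The ratio $n/p$ may diverge arbitrarily slowly. Uniqueness in Theorem~\ref{thm:one} therefore holds with any prescribed probability below one once $p\ge C$ and $n\ge Cp$, for a suitable $C$. The order is optimal, because $S$ is singular and no root exists when $n\le p$.

Admissibility places no restriction on the fitted $\mu$, $\Sigma$, $\beta$, or $\lambda$, and no upper bound on $\omega$. It removes the familiar degeneracy in which $\mu=x_1$, $0<\lambda<p/2$, and $\chi\to0$, along which the likelihood is unbounded.

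Roots are affine equivariant, so condition (b) need only hold after a common affine transformation. For $G=1$, it amounts to boundedness of $\beta^{*\prime}\Sigma^{*-1}\beta^*$. Condition (c) separates the clusters by the shapes of their scale matrices, and their locations may coincide.

\section{Parameter Estimation}\label{sec:para}

Let $G=1$, and confine the three affine invariants of the model to a box:
$$\Theta_K=\{\theta:\ |\lambda|\le K,\ 1/K\le\omega\le K,\ \rho\le K\}.$$
The E-step computes $a$, $b$, and $c$ at each observation. The M-step maximizes the expected complete-data log-likelihood $Q$, per observation, over $\Theta_K$. The update for $(\lambda,\omega)$ maximizes the concave function
\begin{equation}\label{eq:shape}
-\log K_\lambda(\omega)+\lambda\bar c-\omega(\bar a+\bar b)/2
\end{equation}
over the box. For the other parameters, put $\bar x_b=\E_n[bx]/\bar b$ and $d=\E_nx-\bar x_b$. The solution of \eqref{eq:root} is
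\begin{equation}\label{eq:update}
\beta=\frac{d}{\bar a+\kappa-1/\bar b},\quad \mu=\bar x_b-\frac{\beta}{\bar b},\quad
\Sigma=\E_n[b(x-\bar x_b)(x-\bar x_b)']-\frac{dd'}{\bar a+\kappa-1/\bar b}.
\end{equation}
When the $\tilde x_i$ span $\mathbb{R}^{p+1}$, this is the unique maximizer of $Q-\kappa\rho/2$, by weighted least squares. The resulting $\rho$ decreases to zero as $\kappa$ grows. The constrained maximizer is therefore given by the smallest $\kappa\ge0$ for which $\rho\le K$. At $\kappa=0$, \eqref{eq:update} is the update of \citet{bm}.

We also consider the parameter-expanded algorithm \citep{lrw}. Its M-step leaves $\chi$ and $\psi$ separately free, after which one rescales to $\chi=\psi$. It is well defined near any root. The \emph{rate} of an algorithm at a root is the spectral radius of the Jacobian of its update.

\begin{thm}\label{thm:em}
Under Assumption~A with $G=1$, there is $K_0$, depending only on $B$ and the law of $W$, such that for each fixed $K\ge K_0$ the following hold with probability tending to one.
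\begin{enumerate}
\item[(i)] The root $\hat\theta$ is interior to $\Theta_K$ and is the unique maximizer of the likelihood over $\Theta_K$. The EM algorithm above converges to $\hat\theta$ from every starting value in $\Theta_K$.
\item[(ii)] Its rate at $\hat\theta$ lies in $[1-C/p,\,1)$, for a constant $C$.
\end{enumerate}
The rate of the parameter-expanded algorithm at $\hat\theta$ tends to zero in probability.
\end{thm}
\begin{proof} See Appendix~\ref{app:one}. \end{proof}

Thus, holding $\chi=\psi$ within the M-step costs at least of order $p$ iterations per digit of accuracy, and freeing one scalar removes this cost. The analogous acceleration for the $t$-distribution is studied by \citet{mvd}.

\section{Discussion}\label{sec:disc}

Under Assumption~A, the skewness, concentration, and index parameters do not create competing admissible roots for a single cluster, or for a nearly correct partition. For two clusters, every admissible root is either the consistent one or asymptotically uncorrelated with the labels. The mechanism is that a high-dimensional observation almost determines its latent $W_i$. Theorem~\ref{thm:tyler} forces every admissible root to recover these variables up to scale, and the likelihood then inherits the concavity of the complete-data exponential family.

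Several questions remain open. Our thresholds on $p$ and $n/p$ are not explicit, and we do not know whether Theorem~\ref{thm:hyp} holds for every index in small dimensions. Global convergence of EM has been proved only for one component and a bounded box. For mixtures, we have described the roots but not their basins of attraction, and clusters separated only by location are not covered.

\appendix

\section{Proof of Theorem~\ref{thm:tyler}}\label{app:tyler}

\begin{proof}
The quantity $b\,\tilde x'S^{-1}\tilde x$ is unchanged by rescaling and by affine maps of the data. So assume that $\E W^{-1}=1$, $\E W=1+\delta$, $\mu=0$, $\Sigma=I$, and $\beta=(\sqrt\rho,0,\ldots,0)'$. Split $x$ into its first coordinate $x_\parallel$ and the remainder $x_\perp$. By \eqref{eq:root}, $S=\diag(S_0,I_{p-1})$ with $S_0$ of order two. Thus $b\,\tilde x'S^{-1}\tilde x$ is $b|x_\perp|^2$ plus a non-negative term with mean two.

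Put $w=1/b$, $e=x_\parallel-\sqrt\rho\,w$, and $\Gamma=\E_r[a-w]$. The root equations give
\begin{equation}\label{eq:three}
\E_r\frac{(w-1)^2}{w}=\delta-\Gamma,\qquad \E_r\frac{e^2}{w}=1-\rho\Gamma,\qquad \E_r\frac{e(w-1)}{w}=\sqrt\rho\,\Gamma.
\end{equation}
Let $\sigma$ refer to the fitted mixing law, and put $\Omega=\E[W\sigma(W)^2]=\psi+1-\lambda>0$. Apply the inequality in \eqref{eq:gig1} to $W\mid x$, and then apply Jensen's inequality with $\bar b=1$. This gives
\begin{equation}\label{eq:cr}
\Gamma\ge\frac1{\alpha+1+k/2}=\frac{1}{\Omega+\rho+p/2}.
\end{equation}

Define $R(w)=\Omega(w-1)+w\sigma(w)$. Because $\chi=\psi(1+\delta)-2\lambda$,
$$R(w)=\frac\chi2\,\frac{(w-1)^2}{w}+\Big(1-\frac{\psi\delta}{2}\Big)(w-2).$$
Lemma~\ref{lem:conc} and \eqref{eq:three} show that $\E_r|R(w)|\le C$ and $\E[R(W)^2/W]\le C$. Expanding the square in the definition of $R$ gives $\E[R(W)^2/W]=\Omega^2\delta-\Omega$.

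Now put $D=\Omega(w-1)-\sqrt\rho\,e$. By \eqref{eq:three} and \eqref{eq:cr},
$$\E_r\frac{D^2}{w}=(\Omega^2\delta-\Omega)+(\Omega+\rho)-\Gamma(\Omega+\rho)^2\le C+\frac p2.$$
Because $\E_rw\le1+\delta\le C$, it follows that $\E_r|D|\le C\sqrt p$. Finally, \eqref{eq:bq} can be rearranged as
$$b|x_\perp|^2-p=2D+\alpha(a-w)-e^2/w-2R(w)-2.$$
All terms after $2D$ have bounded mean absolute value, because $\alpha\Gamma\le\psi\delta+1$ by \eqref{eq:three}.
\end{proof}

\section{Locating the Roots}\label{app:loc}

Write $\lesssim$ and $\asymp$ for bounds up to constants along a sequence; between matrices, these refer to the positive semi-definite order. Put
$$v_i=\tilde x_i/\sqrt{W_i},\qquad y_i=(\sqrt{W_i},v_i')'.$$
For a symmetric matrix $H$ of order $p+1$, let $H^\circ$ be its lower $p\times p$ block.

\subsection{Properties of the Sample}

\begin{lem}\label{lem:sample}
Under Assumption~A, every subsequence has a further subsequence along which the following hold almost surely.
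\begin{enumerate}
\item[(F1)] The class proportions converge. Within each class, the sample means of $\log W$, of each integer power of $W$, and of $yy'$ differ from their expectations by $o(1)$, the last in operator norm.
\item[(F2)] Every sample moment of $|v|^2/p$ is $O(1)$, and $\|\E_n[Wvv']\|=O(\sqrt p)$. There is a set $J$, with $|J|/n=O(p^{-m})$ for every $m$, such that each $i\notin J$ in class $g$ has $p^{-1/4}\le W_i\le p^{1/4}$ and
$$\big|u_i'\Sigma_g^{*1/2}\Sigma_h^{*-1}\Sigma_g^{*1/2}u_i-\tr(\Sigma_h^{*-1}\Sigma_g^*)\big|\le p^{3/4}\quad\text{for all }h.$$
In particular, $|v_i|^2\asymp p$ off $J$.
\item[(F3)] If $0\le r_i\le1$ and $\E_nr\to0$, then $\|\E_n[ryy']\|\to0$.
\item[(F4)] For unit vectors $l$ and numbers $\varepsilon\to0$, only $o(n)$ indices have $|l'y_i|\le\varepsilon$. Consequently, $\E_n[vv'1_F]\gtrsim I$ for any index sets with $|F|\gtrsim n$.
\item[(F5)] Uniformly in symmetric $H$, $\ \E_n[z_g\{v'Hv-\tr(H^\circ\Sigma_g^*)\}^2]=o(p)\|H\|_F^2$.
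\end{enumerate}
\end{lem}

\begin{proof}
The assertions follow from countably many convergences in probability, so we prove these and extract a diagonal subsequence. We may work within one class. There, $y$ is the image of $(W^{1/2},W^{-1/2},u')'$ under a bounded linear map with bounded inverse. Recall that, for an $m\times p$ standard Gaussian matrix, the largest singular value exceeds $\sqrt m+\sqrt p+t$ with probability at most $e^{-t^2/2}$. If $m\ge p$, the same bound holds for the smallest falling below $\sqrt m-\sqrt p-t$ \citep{ds}.

This fact, the law of large numbers, and $\E|\E_n[W^{\pm1/2}u]|^2=O(p/n)$ give (F1). The moment bounds in (F2) also follow from the law of large numbers. The bound on $J$ follows from Markov's inequality, because each centred quadratic form is $O(\sqrt p)$ in every $L^m$. For unit $l$,
\begin{equation}\label{eq:sqrtp}
\E_n[W^{\pm1}(l'y)^2]\le\{\E_n(l'y)^2\}^{1/2}\{\E_n[W^{\pm2}|y|^2]\}^{1/2}=O(\sqrt p),
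\end{equation}
which completes (F2).

For (F3), a union bound over sets $F$ of size $\lceil\varepsilon n\rceil$ gives
$$\max_F\|\E_n[uu'1_F]\|\le C\varepsilon\log(e/\varepsilon)+o_P(1).$$
The coordinates $W^{\pm1/2}$ are handled by the Cauchy--Schwarz inequality. For general $r$, treat separately the indices with $r_i\le(\E_nr)^{1/2}$ and the $o(n)$ others.

For (F4), slabs form a class of Vapnik--Chervonenkis dimension $O(p)$, so their empirical and true probabilities differ uniformly by $o_P(1)$ \citep{vc}. Consider a linear form of unit norm in $(W^{1/2},W^{-1/2},u')'$. If its coefficient on $u$ has norm at least $\sqrt\varepsilon$, it lies in $[-\varepsilon,\varepsilon]$ with probability at most $\sqrt\varepsilon$. Otherwise, it is within $o_P(1)$ of a form $l_1W^{1/2}+l_2W^{-1/2}$ with $l_1^2+l_2^2=1$. The probability then tends to zero uniformly, by compactness and the continuity of the law of $W$.

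For (F5), let $\mathcal G$ be the Gram matrix of the matrices $u_iu_i'-I$. Then
$$\sup_{\|H\|_F=1}\E_n(u'Hu-\tr H)^2=\|\mathcal G\|/n.$$
The largest diagonal entry is $O_P(p^2+\log^2n)=o_P(np)$. For the off-diagonal part $\mathcal G_0$, expand $\E\tr\mathcal G_0^4$. The covariance operator of $uu'$ is twice the identity on symmetric matrices, so each term with four distinct indices equals $8p(p+1)$. Each of the other $O(n^3)$ terms is at most $\E\mathcal G_{12}^4=O(p^4)$. Hence $\|\mathcal G_0\|=O_P(n\sqrt p+n^{3/4}p)=o_P(np)$. The remaining terms of $v'Hv$ are of the form $W^{\pm1/2}l'u$, or are multiples of $W$, $1$, and $W^{-1}$. Their coefficients are $O(\|H\|_F)$, and they are controlled by \eqref{eq:sqrtp} and (F1).
\end{proof}

From now on, we fix a sequence of samples satisfying (F1)--(F5), and all arguments are deterministic. A conclusion that holds eventually along every such sequence holds with probability tending to one. Weights may depend on the data, but always satisfy $\E_nr\gtrsim1$. Given $\theta$, put
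$$t_i=W_i\,b(x_i),\qquad\text{so that}\qquad S=\E_r[t\,vv'],$$
and let $\tau$ be a median of $t$ under $\PP_r$.

The next lemma is a version, for approximate solutions and arbitrary weights, of the concentration of Tyler's weights found by \citet{zcs}.

\begin{lem}\label{lem:rigid}
Suppose that $t\,v'S^{-1}v/p\to1$ in $\PP_r$-probability. Then $S\gtrsim\tau I$, and there are numbers $h_g\asymp1$ such that $\tau/t-\sum_gz_gh_g\to0$ in $\PP_r$-probability.
\end{lem}

\begin{proof}
At least a fixed fraction of the indices have $t_i\ge\tau$ and $r_i\gtrsim1$, so $S\gtrsim\tau I$ by (F4). Thus $H=\tau S^{-1}$ has $\|H\|=O(1)$ and $\|H\|_F^2=O(p)$. Put $h_g=\tr(H^\circ\Sigma_g^*)/p$. By (F5), $v'Hv/p-\sum_gz_gh_g\to0$ in probability, and the hypothesis gives the same for $\tau/t$. The $h_g$ are bounded and mutually comparable. They are bounded away from zero because $\tau/t$ has median one.
\end{proof}

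\subsection{Boundedness}

Call a sequence of parameters \emph{regular} if $M\asymp I$ and $\gamma$, $\alpha$, $1/\psi$, and $\lambda$ are bounded. Then $\Sigma\asymp I$, $\chi\asymp\psi\asymp1$, and $\mu$ and $\beta$ are bounded. When $G=1$ and $r\equiv1$, call $\theta\in\Theta_K$ a \emph{fixed point} if it maximizes $Q(\cdot\mid\theta)$ over $\Theta_K$. It then satisfies \eqref{eq:root} for some $\kappa\ge0$.

\begin{lem}\label{lem:reg}
Every sequence of roots with $\omega\ge\omega_0$, and every sequence of fixed points, is regular. Moreover, $\bar a\asymp\bar b\asymp\tau\asymp1$, and the conclusion of Lemma~\ref{lem:rigid} holds.
\end{lem}

\begin{proof}
There are three parts.

\medskip\noindent\underline{Part I}\\
We first show that $\lambda$, $\omega$, and $\rho$ are bounded. This needs proof only for roots. Rescale as in Appendix~\ref{app:tyler}. By Theorem~\ref{thm:tyler}, Lemma~\ref{lem:rigid} applies. We have $1=\bar b\gtrsim\tau$ and $1+\delta=\bar a\ge\E_r[W/t]\gtrsim1/\tau$, so $\tau\asymp1$.

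By \eqref{eq:three}, there is an affine function $l(x)$ with
$$\E_r[(w-l)^2/w]\le\min\{\delta,1/\rho\},\qquad w=W/t.$$
Suppose that this minimum tends to zero along a subsequence, and choose a class $g$ with $\E_rz_g\gtrsim1$. Then
$$(h_g/\tau)\sqrt{W_i}-l(x_i)/\sqrt{W_i}=o(1)$$
on a fixed fraction of the indices. The left side is a linear form in $y_i$ whose norm is bounded below, contradicting (F4). So $\rho\lesssim1$ and $\delta\gtrsim1$, and Lemma~\ref{lem:conc} gives $\Lambda\lesssim1$. The rescaling back to $\chi=\psi$ is therefore by a factor $\asymp1$.

\medskip\noindent\underline{Part II}\\
Now let $\chi=\psi=\omega$, so that $\omega\asymp\alpha\asymp1$ and $k=p+O(1)$. By \eqref{eq:root}, $\Sigma-\kappa\beta\beta'$ is the average conditional mean of $(x-\mu-W\beta)(x-\mu-W\beta)'/W$. It is positive semi-definite, so $\kappa\rho\le1$. Multiply the last equation of \eqref{eq:root} by $A$, take the trace, and use \eqref{eq:bq}:
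\begin{equation}\label{eq:scale}
\omega(\bar a-\bar b)=2\lambda+\kappa\rho.
\end{equation}
Together with $\bar a\bar b\ge1$, this gives $\bar a\asymp\bar b\gtrsim1$.

In coordinates with $\mu=0$, $\Sigma=I$, and $\beta$ along the first axis, $M=\diag(\omega,I_p)$ and $S=\diag(S_0,I_{p-1})$, where
$$S_0=\begin{pmatrix}\bar b&\sqrt\rho\\ \sqrt\rho&1+(\bar a+\kappa)\rho\end{pmatrix}.$$
Here $\det S_0\ge\bar b$ and $\tr S_0\lesssim\bar b$. So $MS$ has $p-1$ eigenvalues equal to one, and two in $[c,C\bar a]$. In the original coordinates, it follows that
\begin{equation}\label{eq:MS}
S^{-1}\lesssim M\lesssim\bar aS^{-1},\qquad -N\preceq M-S^{-1}\preceq N,\qquad \tr(NS)\lesssim\bar a,
\end{equation}
for some $N\succeq0$.

We claim that $\bar a=o(p)$. Otherwise $\bar b\gtrsim p$ along a subsequence. Because $q\ge\omega$, \eqref{eq:gig2} then shows that $q(x_i)=O(1)$, and hence $v_i'Mv_i=O(1)$, on a fixed fraction of the indices. By (F4), $\tr M=O(1)$. Then (F2) gives $\bar a\le\E_rq/(k-2)\to0$, a contradiction.

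By \eqref{eq:bq} and \eqref{eq:MS}, $\E_r|t\,v'S^{-1}v-p|\lesssim\bar a=o(p)$, so Lemma~\ref{lem:rigid} applies. In particular, $\tr N\lesssim\bar a/\tau$. The bound on $a$ in \eqref{eq:gig2} is increasing and subadditive in $q$, and $q\le Wv'S^{-1}v+Wv'Nv$. Therefore
$$\bar a\lesssim p^{-1}\E_r[Wv'S^{-1}v]+\E_r\sqrt{Wv'Nv}\lesssim1/\tau+\sqrt{\bar a/\tau}.$$
Thus $\bar a\tau\lesssim1$, and so $\tau\lesssim1$.

\medskip\noindent\underline{Part III}\\
It remains to exclude a small set of very large $t_i$. Choose $C_0$ with $\PP_r(t>C_0\tau)\to0$. Put $\tau'=\tau+p^{-1/2}$ and, for a constant $D\ge C_0$,
$$F=\{i:\ t_i>D\tau',\ b(x_i)>1/p\},\qquad S_F=\E_r[t\,vv'1_F].$$
An index outside $F$ has $t\le C_0\tau$, or $C_0\tau<t\le D\tau'$, or $t\le W/p$. Apply (F1), (F3), and (F2), respectively, to these three groups. Eventually,
$$S\preceq S_+:=C_1\tau'I+S_F,$$
where $C_1$ does not depend on $D$.

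On $F$, \eqref{eq:gig2} and \eqref{eq:bq} give $bq\le k+\sqrt{\alpha q}\le k+\sqrt{\alpha p\,bq}$, so $bq\lesssim p$. By \eqref{eq:MS}, $t\,v'S_+^{-1}v\le C_2p$ on $F$, with $C_2$ also independent of $D$. The matrix $P=I-C_1\tau'S_+^{-1}=S_FS_+^{-1}$ is positive semi-definite, and $\tr P\le C_2p\,\PP_r(F)$. Hence
$$\E_r[|v|^21_F]=\E_r[v'Pv\,1_F]+C_1\tau'\E_r[v'S_+^{-1}v\,1_F]
\le C_2p\,\PP_r(F)\Big\{\|\E_r[vv'1_F]\|+\frac{C_1}{D}\Big\}.$$
The norm in braces tends to zero by (F3), whereas $|v|^2\gtrsim p$ off $J$. For large $D$, this forces $\PP_r(F)\le2\PP_r(J)$. Because $b\lesssim p$ everywhere, (F2) gives $\|S_F\|\to0$.

Thus $\|S\|\lesssim\tau+o(1)$. The corner entry of $S$ is $\bar b\gtrsim1$, so $\tau\asymp1$. It follows that $S\asymp I$ and $\bar a\asymp\bar b\asymp1$, and \eqref{eq:MS} gives $M\asymp I$.
\end{proof}

For any regular sequence, \eqref{eq:gig2} yields
\begin{equation}\label{eq:dom}
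q(x_i)\asymp W_i|v_i|^2,\qquad a\lesssim q/p,\qquad b\lesssim p,\qquad t_i\lesssim1+W_i/p\ \text{ for } i\notin J.
\end{equation}

\subsection{Consistency}

\begin{lem}\label{lem:cons}
If $\E_n|r-z_g|\to0$, then every sequence of roots for the weights $r$ with $\omega\ge\omega_0$ is consistent for $\theta_g^*$. If $G=1$ and $K\ge K_0$, then every sequence of fixed points is consistent, and its terms are eventually roots interior to $\Theta_K$.
\end{lem}

\begin{proof}
Drop the subscript $g$, and standardize so that $\mu^*=0$ and $\Sigma^*=I$. Let $m_+,m_-,m_0$ be the true means of $W,W^{-1},\log W$. By Lemma~\ref{lem:reg}, and because $\tau$ is a median, $t-\tau\to0$ in $\PP_r$-probability. Then \eqref{eq:dom} and (F1)--(F3) give
\begin{equation}\label{eq:Slim}
S=\tau\begin{pmatrix}m_-&\beta^{*\prime}\\ \beta^*&I+m_+\beta^*\beta^{*\prime}\end{pmatrix}+o(1),\qquad \E_rx=m_+\beta^*+o(1),
\end{equation}
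in operator norm. Next, $1\le ab\le(k+\alpha a)/(k-2)$, so $ab\to1$ in probability. Jensen's inequality gives $-\log b\le c\le\log a$. The variable $a$ is bounded in $L^2(\PP_r)$ by \eqref{eq:dom}, and $e^{|c|}\le a+b$. By uniform integrability,
$$(\bar a,\bar b,\bar c)=(m_+/\tau,\ \tau m_-,\ m_0-\log\tau)+o(1).$$
The leading terms are the moments of $\GIG(\omega^*\tau,\omega^*/\tau,\lambda^*)$.

Substituting into \eqref{eq:update} with $\kappa=0$ gives
\begin{equation}\label{eq:lim}
(\mu,\beta,\Sigma)=(0,\tau\beta^*,\tau I)+o(1),\qquad \rho=\tau\rho^*+o(1).
\end{equation}
Pass to a subsequence along which $\tau$, $\lambda$, $\omega$, and $\kappa\rho$ converge, and use the same symbols for the limits. For roots, the moment equations force $(\tau,\lambda,\omega)=(1,\lambda^*,\omega^*)$, because mean parameters identify a member of an exponential family. This proves the first assertion.

For fixed points, take $K_0$ greater than $B^3$, $|\lambda^*|$, $\omega^*$, and $1/\omega^*$, and note that $\rho^*\le B^3$. Let $n_+,n_-,n_0$ be the three moments of $\GIG(\omega,\omega,\lambda)$. Let $R_+,R_-,R_0$ be the limits of $\bar a-n_+$, $\bar b-n_-$, and $\bar c-n_0$. The symmetrized Kullback--Leibler divergence between the two GIG laws is
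\begin{equation}\label{eq:jeff}
(\lambda^*-\lambda)R_0-\tfrac12(R_+-R_-)\,\omega^*\sinh\log\tau-\tfrac12(R_++R_-)(\omega^*\cosh\log\tau-\omega).
\end{equation}
We show that each of its three terms is non-positive. For the first, this follows from optimality in \eqref{eq:shape}. For the second, \eqref{eq:scale} gives $R_+-R_-=\kappa\rho/\omega\ge0$. If $\tau\le1$, then \eqref{eq:lim} shows that the constraint on $\rho$ is inactive, so this difference is zero.

For the third, the derivative of \eqref{eq:shape} in $\omega$ is $-(R_++R_-)/2$. If $R_++R_->0$, then $\omega=1/K<\omega^*$ and the term is negative. If $R_++R_-<0$, then $\omega=K$ and $|n_+-n_-|\le2$, so in the limit
$$4m_+m_-=(\bar a+\bar b)^2-(\bar a-\bar b)^2\le4n_+n_-+4/K\le4+C/K.$$
The last step is Lemma~\ref{lem:conc}, with an absolute constant $C$. Because $m_+m_->1$, this is impossible when $K_0$ is large.

So \eqref{eq:jeff} vanishes, and $(\tau,\lambda,\omega)=(1,\lambda^*,\omega^*)$. By \eqref{eq:lim}, all constraints are eventually inactive.
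\end{proof}

\section{Proof of Theorems~\ref{thm:one} and~\ref{thm:em}}\label{app:one}

Standardize so that $\mu^*=0$ and $\Sigma^*=I$, and let $L=\E_n\log f$. In the natural parameter, its Hessian is $\Imis-\Ic$, where $\Ic=\Cov(T)$ and $\Imis=\E_n\Cov(T\mid x)$ are the complete and missing information \citep{louis}. We regard these as quadratic forms. For a direction $\Delta=(\Delta_M,\Delta_\gamma,\Delta_\alpha,\Delta_\lambda)$, let $|\Delta|$ be its Euclidean norm, with the Frobenius norm on $\Delta_M$.

\begin{lem}\label{lem:info}
Along any regular sequence, $\Ic[\Delta]\asymp|\Delta|^2$ uniformly in $\Delta$. Moreover, $\Imis[\Delta]=o(|\Delta|^2)$ uniformly over $\Delta$ with $\tr\Delta_M^\circ=0$.
\end{lem}

\begin{proof}
Let $d_0$ be the first column of $\Delta_M$ with its corner entry removed. Substitute $X=\mu+W\beta+\sqrt W\Sigma^{1/2}u$. Up to a constant, $\langle\Delta,T\rangle$ is the sum of
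\begin{gather*}
-\tfrac12u'\Sigma^{1/2}\Delta_M^\circ\Sigma^{1/2}u,\qquad
u'\Sigma^{1/2}\big\{W^{1/2}(\Delta_\gamma-\Delta_M^\circ\beta)-W^{-1/2}(d_0+\Delta_M^\circ\mu)\big\},\\
\text{and}\qquad W\big(\Delta_\gamma'\beta-\tfrac12\beta'\Delta_M^\circ\beta-\tfrac12\Delta_\alpha\big)-\tfrac12W^{-1}\tilde\mu'\Delta_M\tilde\mu+\Delta_\lambda\log W.
\end{gather*}
These three terms are uncorrelated. The GIG parameters stay in a compact set, so the variance of each term is comparable to the squared norm of its coefficients. The map from $\Delta$ to the coefficients is triangular and bounded, with bounded inverse. This proves the first claim.

For the second, let $|\Delta|=1$ and $\dot q=\tilde x'\Delta_M\tilde x$. By \eqref{eq:gig2} and \eqref{eq:gig3},
$$\Imis[\Delta]\lesssim\E_n\Big[\frac{p\,\dot q^2}{q^2}+\frac{\dot q^2}{pq}+\frac{q^2}{p^3}+\frac1p\Big].$$
We have $|\dot q|\lesssim q$ everywhere, and $\E_n(v'\Delta_Mv)^2=o(p)$ by (F5). The first term is $O\{(v'\Delta_Mv)^2/p\}$ off $J$ and $O(p)$ on $J$, so its mean tends to zero. The second is $O(W|v'\Delta_Mv|/p)$, and $\E_nq^2=O(p^2)$, so the other means tend to zero as well.
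\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:em}]
\mbox{}

\medskip\noindent\underline{Part I}\\
Each rescaling orbit meets the hyperplane $\mathcal H=\{\xi:\tr A=p\}$ once and transversally. Take two sequences of admissible roots and rescale them onto $\mathcal H$. By Lemma~\ref{lem:cons}, both approach $\xi^*$, with $M$ measured in operator norm. So does the segment between them. By Lemma~\ref{lem:info}, $L$ is eventually strongly concave along this segment. Both ends are stationary, so they coincide. The same lemma shows that the root is a strict local maximum with non-singular Hessian.

\medskip\noindent\underline{Part II}\\
On $\Theta_K$, the ratio $\rho/\alpha$ is bounded away from one. We have $\gamma'(x-\mu)\le\sqrt{\rho q}$ and $q/w+\alpha w\ge2\sqrt{\alpha q}$. So, for small $c>0$, the exponent of the joint density satisfies
$$\gamma'(x-\mu)-(q/w+\alpha w)/2\le-c\sqrt q-c(w+1/w).$$
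Integrate over $w$, and use the fact that the $\tilde x_i$ span $\mathbb R^{p+1}$. This gives
$$L\le C+\tfrac12\log\det M-c\|M\|^{1/2},$$
with constants depending on the sample. Thus the superlevel sets of $L$ in $\Theta_K$ are compact, and a maximizer exists.

Every maximizer is a fixed point, by the EM inequality. By Lemma~\ref{lem:cons} and Part~I, there is eventually only one fixed point, and it is an admissible root. This proves existence. Along any EM sequence $\theta_j$, and for any $\theta'\in\Theta_K$,
$$Q(\theta'\mid\theta_j)-Q(\theta_j\mid\theta_j)\le L(\theta_{j+1})-L(\theta_j)\to0.$$
So every limit point is a fixed point \citep[cf.][]{wu}, and compactness gives $\theta_j\to\hat\theta$.

\medskip\noindent\underline{Part III}\\
Suppose that the data are generalized hyperbolic. Strong concavity on the segment from $\xi^*$ to $\hat\xi$ in $\mathcal H$ gives $|\hat\xi-\xi^*|\lesssim|\nabla L(\xi^*)|$. The constant is non-random because the segment shrinks to the truth. Also $\E|\nabla L(\xi^*)|^2\le\tr\Ic/n\lesssim p^2/n$. The divergence between the laws of $X$ is at most that between the laws of $(X,W)$, which is $O(|\hat\xi-\xi^*|^2)$ by Lemma~\ref{lem:info}. This completes Theorem~\ref{thm:one}.

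\medskip\noindent\underline{Part IV}\\
At a root, the Jacobian of an EM update is $\Ic^{-1}\Imis$, with both forms restricted to the tangent space of the parameterization \citep{dlr}. Let $\Delta_s$ be the rescaling direction. The gradient of $L$ vanishes along the orbit of $\hat\xi$, so $\Delta_s$ lies in the kernel of $\Ic-\Imis$.

For the expanded algorithm, $\Delta_s$ is therefore an eigenvector with eigenvalue one, which disappears on rescaling back. All other eigenvalues are non-negative, and they are $o(1)$ by Lemma~\ref{lem:info} and the min-max principle.

For the algorithm with $\chi=\psi$, write $\Delta_s=\Delta_0+\Delta_1$, where $\Delta_0$ scales only $(\Sigma,\beta)$ and $\Delta_1$ scales only $(\chi,\psi)$. Then $\Delta_0$ is tangent to the parameterization, $|\Delta_0|^2\gtrsim p$, and $|\Delta_1|=O(1)$. Hence
$$(\Ic-\Imis)[\Delta_0]=(\Ic-\Imis)[\Delta_1]\le\Ic[\Delta_1]\lesssim\Ic[\Delta_0]/p.$$
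The rate is thus at least $1-C/p$. It is below one by Part~I.
\end{proof}

\section{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

\begin{proof}
There are three parts.

\medskip\noindent\underline{Part I}\\
The integral over $w$ in the component density is
$$\int_0^\infty w^{-k/2-1}e^{-(q/w+\alpha w)/2}\,dw=\Gamma(k/2)\,(q/2)^{-k/2}\,\E e^{-\alpha V/2},$$
where $V$ is inverse gamma with mean $q/(k-2)$. By Jensen's inequality, the logarithm of the last factor is $O(q/p)$ along regular sequences. Off $J$, we have $1\lesssim q\lesssim p^{5/4}$ and $|\gamma'(x-\mu)|\lesssim\sqrt q$. Therefore, uniformly in $i\notin J$,
\begin{equation}\label{eq:logf}
\frac2p\log f(x_i\mid\theta)=C_i+\frac1p\log\det A-\log\frac{v_i'Mv_i}{p}+o(1),
\end{equation}
where $C_i$ does not depend on $\theta$. Define
$$\phi_g(A)=p^{-1}\log\det A-\log\{\tr(A\Sigma_g^*)/p\}.$$
By condition (c) and the inequality of arithmetic and geometric means,
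$$\phi_g(\Sigma_g^{*-1})-\phi_g(\Sigma_h^{*-1})\gtrsim1\qquad\text{for }h\ne g.$$
Along any consistent sequence $\Psi$, (F2) gives $v_i'M_hv_i=\tr(\Sigma_h^{*-1}\Sigma_g^*)+o(p)$, uniformly over $i\notin J$ in class $g$. So \eqref{eq:logf} gives
\begin{equation}\label{eq:labels}
\max_h|\hat z_{ih}-z_{ih}|\le e^{-cp}\qquad\text{for all }i\notin J.
\end{equation}

\medskip\noindent\underline{Part II}\\
Use as coordinates the proportions and the natural parameters $\xi_g$, restricted by $\tr(A_g\Sigma_g^*)=p$. Let $l_g=\log\{\pi_gf(x\mid\theta_g)\}$. We compare the mixture log-likelihood $\E_n\log\sum_ge^{l_g}$ with the labelled log-likelihood $\E_n\sum_gz_gl_g$. Their gradients differ by $\E_n\sum_g(\hat z_g-z_g)\nabla l_g$. Their Hessians differ by $\E_n\sum_g(\hat z_g-z_g)\nabla^2l_g$, plus the average covariance of $\nabla l_g$ under the probabilities $\hat z_g$.

By Lemma~\ref{lem:gig}, the derivatives of $l_g$ are bounded by a polynomial in $p$ and $|x|$. By \eqref{eq:labels} and (F2), both differences are therefore $O(p^{-m})$ for every $m$, along any consistent sequence. Lemma~\ref{lem:info}, applied within each class, now shows that the mixture Hessian is at most $-cI$ along every consistent sequence.

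By Appendix~\ref{app:one}, the labelled log-likelihood has a consistent stationary point. The mixture gradient there is $O(p^{-2})$. Strong concavity on the ball of radius $1/p$ about this point gives an interior strict local maximum $\hat\Psi$. It is consistent, and its classification error tends to zero by \eqref{eq:labels}.

Any sequence of admissible roots with vanishing classification error is consistent, by Lemma~\ref{lem:cons} with $r=\hat z_g$. Concavity on the segment joining it to $\hat\Psi$ shows that the two eventually coincide. This proves (i).

\medskip\noindent\underline{Part III}\\
Let $G=2$, and take a sequence of admissible roots whose covariance is at least $\varepsilon$ in absolute value. The covariance equals $\pi_1\pi_2(P_1-P_2)$, where $P_h$ is $\E_rz_1$ for $r=\hat z_h$. So $\pi_1$, $\pi_2$, and $|P_1-P_2|$ are all at least $\varepsilon$. By Lemma~\ref{lem:reg}, both fitted components are regular.

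Fix one fitted component, with weights $r$, and put $\tau_g=\E_r[tz_g]$. Then $\tau_1+\tau_2\asymp1$, and $\E_rt^2=O(1)$ by \eqref{eq:dom}. By \eqref{eq:root}, $S^\circ-\Sigma$ has bounded rank and bounded norm. Testing $S^\circ$ against matrices of unit Frobenius norm and using (F5), we obtain
$$\|\Sigma-\tau_1\Sigma_1^*-\tau_2\Sigma_2^*\|_F=o(\sqrt p).$$
By \eqref{eq:bq} and (F5), we also have
$$p\,\E_rz_1+O(1)=\E_r[z_1t\,v'Mv]=\tau_1\tr(A\Sigma_1^*)+o(p).$$

Pass to a subsequence along which $\tau_1/(\tau_1+\tau_2)\to s\in[0,1]$ and the eigenvalue distribution of $\Sigma_1^{*-1}\Sigma_2^*$ converges to the law of a variable $\zeta$. By (b) and (c), this law is non-degenerate and has compact support in $(0,\infty)$. Put $D_s=s+(1-s)\zeta$. All the matrices concerned are $\asymp I$, so
\begin{gather*}
\E_rz_1=s\,\E D_s^{-1}+o(1),\\
\phi_1(A)=-p^{-1}\log\det\Sigma_1^*-\E\log D_s-\log\E D_s^{-1}+o(1).
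\end{gather*}
Because $|P_1-P_2|\ge\varepsilon$, the first equation shows that the two fitted components have different values of $s$.

The derivative of $-\E\log D_s-\log\E D_s^{-1}$ in $s$ is
$$\Cov\Big(\frac{1-\zeta}{D_s},\frac1{D_s}\Big)\Big/\E D_s^{-1}.$$
This is positive for $s<1$, because both arguments are strictly decreasing in $\zeta$. So $\phi_1$ is strictly increasing in $s$ in the limit and, by symmetry, $\phi_2$ is strictly decreasing.

Relabel so that the first component has the larger $s$. By (F5), $v_i'Mv_i/p=\tr(A\Sigma_g^*)/p+o(1)$ for all but $o(n)$ indices in class $g$. For these indices, \eqref{eq:logf} shows that the log-density of component $g$ exceeds that of the other component by at least $cp$. The classification error therefore tends to zero, and Part~II identifies the root as $\hat\Psi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hyp}}\label{app:hyp}

\begin{proof}
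When $\lambda=(p+1)/2$, the density satisfies $\log f=h-R$, where $R=\sqrt{\alpha q}$ and $h$ is affine with gradient $\gamma$. The pair $(\alpha M,\gamma)$ ranges over an open set. Differentiating with respect to it shows that, at a stationary point,
\begin{equation}\label{eq:hyp}
\int F\,(f^*-f)\,dx=0
\end{equation}
for every $F$ of the form (affine function) $+$ (polynomial of degree at most two)$/R$. In particular, \eqref{eq:hyp} applies to $F=\log f$.

Because $\log f$ is concave, $\log f(x)\le\log f(X)+\nabla\log f(X)'(x-X)$. Take the expectation under $f$, integrate by parts, and use \eqref{eq:hyp}:
$$\log f(x)\le\E_\theta\log f+p=\E_{\theta^*}\log f+p\le\E_{\theta^*}\log f^*+p.$$
Integration by parts under $f^*$ gives
$$p=\E_{\theta^*}\big[R^*-\alpha^*\chi^*/R^*-\gamma^{*\prime}(X-\mu^*)\big]<h^*(\mu^*)-\E_{\theta^*}\log f^*.$$
Also $h^*(\mu^*)\le h^*(x)+R^*(x)$, because $|\gamma^{*\prime}(x-\mu^*)|\le R^*(x)$. Combining these bounds gives $h-R<h^*+R^*$. With $l=h^*-h$, this says that $l+R+R^*>0$ everywhere. Now take
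$$F=2l+\frac{l^2+R^2-R^{*2}}{R}=\frac{l+R+R^*}{R}\,\log\frac{f^*}{f}.$$
The first expression has the form required in \eqref{eq:hyp}, and the second has the sign of $f^*-f$. Hence $f=f^*$.
\end{proof}

\end{document}
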